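# A Midpoint Proof of the Convergence Order of Pseudo Numerical Methods for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo numerical methods for diffusion models (PNDMs) speed up sampling by feeding a weighted combination of noise predictions into the DDIM update. Liu et al. (2022) state that their two samplers, S-PNDMs and F-PNDMs, have local error of order three and global error of order two. However, their proof is a long comparison of Taylor coefficients, and it is written out for only one of the four update rules involved. We give a short proof for all four. If the noise is frozen at the midpoint of a step, the predicted clean image has a critical point there, so its values at the two ends of the step agree up to a third-order error. Each rule is just an estimate of this midpoint noise. One inequality then gives both the local and the global order. A toy example shows that the orders are sharp.

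## 1 Introduction

Denoising diffusion probabilistic models (Ho et al., 2020) turn noise into data through many evaluations of a neural network. Denoising diffusion implicit models (DDIMs; Song et al., 2021) make this process deterministic, so that sampling amounts to solving an ordinary differential equation (ODE). Liu et al. (2022) split a solver into a *gradient part*, which combines network outputs, and a *transfer part*, which moves the sample. Their PNDMs take the first from classical solvers and the second from DDIMs. Their main theorem, Property 3.2 of their paper, says that PNDMs are second-order convergent.

Their proof expands the exact and numerical solutions at the start of a step, computes seven derivatives of the coefficients of the transfer part, and checks two cancellations. This treats the starting step of S-PNDMs. The other three rules are not worked out, and the passage to the global error is written for one-step methods.

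A known change of variables makes the transfer part look like an Euler step (Song et al., 2021; Wizadwongsa & Suwajanakorn, 2023). However, it does not reduce the theorem to the classical one, because the steps become unequal while the weights stay fixed. Indeed, the classical order of the weights of F-PNDMs is four, and their true order is two (Section 4). Later order proofs, such as those of Lu et al. (2022a; 2022b), treat other samplers by expanding an integral formula for each of them. Appendix A.1 discusses these works and the ideas we borrow.

We instead compare every update with one ideal update, which uses the exact noise at the midpoint of the step. This has three advantages:

- **No coefficients have to be matched.** We differentiate one function once. The cancellation is that an odd function integrates to zero.
- **The four rules need only one argument.** It uses two facts about the weights: they sum to one, and their center of mass is the midpoint.
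- **No separate stability analysis is needed.** One identity controls the intermediate stages, the local error and the propagation of earlier errors.

The proof is in Appendix A.2 and uses only elementary calculus.

## 2 Background

In this section, we recall the DDIM update and its ODE, define the samplers, and state the regularity conditions.

### 2.1 Denoising Diffusion Implicit Models

Let $\bar\alpha:[\tau,T]\to(0,1]$ be the schedule and $\epsilon_\theta(x,t)\in\mathbb R^d$ the noise prediction. Put

$$a=\sqrt{\bar\alpha},\qquad \rho=\sqrt{(1-\bar\alpha)/\bar\alpha}.$$

The transfer part moves a point $x$ from time $t$ to time $s$ using a noise vector $e$:

$$\phi(x,e,t,s)=\sqrt{\bar\alpha(s)}\;\frac{x-\sqrt{1-\bar\alpha(t)}\,e}{\sqrt{\bar\alpha(t)}}+\sqrt{1-\bar\alpha(s)}\;e. \tag{1}$$

The fraction in (1) is the *predicted clean image*. DDIMs take $e=\epsilon_\theta(x,t)$, and letting $s\to t$ gives the target ODE

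$$\frac{dx}{dt}=\frac{\bar\alpha'(t)}{2\bar\alpha(t)}\left(x-\frac{\epsilon_\theta(x,t)}{\sqrt{1-\bar\alpha(t)}}\right). \tag{2}$$

Equation (10) of Liu et al. (2022) is printed with the opposite sign. The sign in (2) is the one used in their proof (their Appendix A.6).

### 2.2 Pseudo Numerical Method

Let $h=(T-\tau)/N$, $\delta=-h$ and $t_n=T+n\delta$. We write $x_n$ for the computed value at $t_n$, so $x_0$ is the initial noise. A step from $t=t_n$ has the form

$$x_{n+1}=\phi(x_n,\bar e,t,t+\delta),\qquad \bar e=\sum_j b_je_j,\qquad e_j=\epsilon_\theta(x^j,s_j),\qquad s_j=t+c_j\delta. \tag{3}$$

If $c_j\le0$, then $x^j$ is the *grid value* already computed at time $s_j$. If $c_j>0$, then $x^j$ is the *stage* $\phi(x_n,e_{j-1},t,s_j)$. Table 1 lists the four rules.

| Rule | nodes $c_j$ | weights $b_j$ | $\sum_j b_jc_j$ |
|---|---|---|---|
| improved Euler (PIE) | $0,\,1$ | $(1,1)/2$ | $1/2$ |
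| two-step (PLMS′) | $0,\,-1$ | $(3,-1)/2$ | $1/2$ |
| Runge–Kutta (PRK) | $0,\,\frac12,\,\frac12,\,1$ | $(1,2,2,1)/6$ | $(1+1+1)/6$ |
| four-step (PLMS) | $0,\,-1,\,-2,\,-3$ | $(55,-59,37,-9)/24$ | $(59-74+27)/24$ |

*Table 1: The four gradient parts.*

S-PNDMs take one PIE step and continue with PLMS′. F-PNDMs take three PRK steps and continue with PLMS. Every row of the table satisfies

$$\sum_j b_j=1,\qquad \sum_j b_jc_j=\tfrac12. \tag{4}$$

### 2.3 Regularity Conditions

Fix a solution $x(t)$ of (2) on $[\tau,T]$, and let $g(t)=\epsilon_\theta(x(t),t)$ be the noise along it. We assume:

- **(A1)** $\rho$ and $g$ have Lipschitz first derivatives on $[\tau,T]$.
- **(A2)** $\epsilon_\theta$ is $L$-Lipschitz in $x$, uniformly in $t$.

These conditions spell out what the original proof uses. That proof expands the coefficients of $\phi$ with remainder $O(\delta^3)$, expands $g$ with remainder $O(\delta^2)$, and applies Lipschitz bounds in $x$. We need one derivative fewer of the schedule.

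Condition (A2) is needed only near the solution (Appendix A.3). In particular, the orders proved below hold whenever $\bar\alpha$ and $\epsilon_\theta$ are $C^2$ and $0<\bar\alpha<1$ on $[\tau,T]$.

Constants in $O(\cdot)$ depend only on $T-\tau$, $L$, $\rho$ and $g$. They do not depend on $N$, on the step, or on the computed values.

## 3 Pseudo Numerical Method as a Midpoint Method

In this section, we first split the error of a transfer into three terms. We then state one property of the transfer part and one of the gradient part, and combine them to get the convergence order.

### 3.1 Formula Transformation

Following Song et al. (2021), divide each point by the value of $a$ at its time:

$$y(t)=\frac{x(t)}{a(t)},\qquad y_n=\frac{x_n}{a(t_n)},\qquad y^j=\frac{x^j}{a(s_j)}.$$

The transfer (1) and the ODE (2) become

$$y\mapsto y+\big(\rho(s)-\rho(t)\big)e\qquad\text{and}\qquad y'=\rho' g. \tag{5}$$

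Since $a\le1$, it is enough to bound errors in $y$.

Now fix a step from $t=t_n$, with midpoint $m=t+\delta/2$. The predicted clean image along the exact solution, with the noise frozen at $g(m)$, is

$$p(s)=y(s)-\rho(s)\,g(m).$$

By this definition, the error of any transfer from $y_n$ is

$$y_n+\big(\rho(s)-\rho(t)\big)e-y(s)=\big[y_n-y(t)\big]+\big(\rho(s)-\rho(t)\big)\big[e-g(m)\big]-\big[p(s)-p(t)\big]. \tag{6}$$

The first bracket is inherited from earlier steps. Its norm is at most

$$E_n=\max_{0\le k\le n}\|y_k-y(t_k)\|.$$

The next two properties bound the other brackets.

### 3.2 Transfer Part

The ODE says that $p'(m)=0$, and the two ends of the step are symmetric about $m$. This leads to the first property.

**Property 3.1.** *For $s$ between $t$ and $t+\delta$, we have $p(s)-p(t)=O(h^2)$. Moreover, $p(t+\delta)-p(t)=O(h^3)$.*

### 3.3 Gradient Part

By (4), applying the weights to an affine function of time returns its value at $m$. The noise is affine up to $O(h^2)$, which leads to the second property.

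**Property 3.2.** *For each rule in Table 1 and arbitrary grid values $y_0,\dots,y_n$, we have $\bar e=g(m)+O(E_n+h^2)$.*

### 3.4 Convergence Order

Substituting both properties into (6) gives the theorem of Liu et al. (2022).

**Property 3.3 (main theorem).** *Assume (A1) and (A2). There is a constant $K$, independent of $N$, such that S-PNDMs and F-PNDMs satisfy the following.*

1. *(Local error.) If $x_k=x(t_k)$ for all $k\le n$, then $\|x_{n+1}-x(t_{n+1})\|\le Kh^3$.*
2. *(Global error.) If the sampler starts from $x_0=x(T)$, then $\max_{n\le N}\|x_n-x(t_n)\|\le Kh^2$.*

All three properties are proved in Appendix A.2.

## 4 Toy Example

We test the theorem on a case where the error can be written exactly. Take $d=1$, $T=1$, $\bar\alpha(t)=1/(1+t)$ and $\epsilon_\theta(x,t)=t$. Like the usual linear schedule, this one has $\bar\alpha(0)=1$ and $\bar\alpha'(0)<0$. Appendix A.4 shows that both samplers, started from $x(1)$, satisfy

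$$|y_N-y(\tau)|\ge\frac{(1-\tau)h^2}{48}\quad\text{if }0<\tau<1,\qquad\qquad |y_N-y(0)|\ge\frac{h^{3/2}}{6}\quad\text{if }\tau=0. \tag{7}$$

For $\tau>0$, conditions (A1) and (A2) hold. Hence order two cannot be improved, even for F-PNDMs.

For $\tau=0$, the function $\rho(t)=\sqrt t$ violates (A1), and second-order convergence fails. The original proof also excludes such an endpoint, since its formulas divide by $\sqrt{1-\bar\alpha}$. The example shows that this restriction cannot be dropped from the theorem.

## 5 Discussion

PNDMs are second-order convergent because the predicted clean image is stationary at the midpoint of a step and every gradient part estimates the noise there. The same argument gives three further conclusions. 1) Any fixed rule of the form (3) with $c_1\le 0$ and weights satisfying (4) obeys the same bounds, and finitely many such rules can be mixed freely, provided their nodes lie in $[\tau,T]$. 2) The sign of $\delta$ is never used in the proof, so the theorem also covers running the samplers from data to noise. 3) The last bracket in (6) does not involve the weights, and in Section 4 it is the only source of error. Higher order in general therefore requires more than a new choice of constant weights satisfying (4).

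## References

- D. Chen, Z. Zhou, J.-P. Mei, C. Shen, C. Chen and C. Wang. A geometric perspective on diffusion models. arXiv:2305.19947, 2023.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2nd edition, 2006.
- E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 2nd edition, 1993.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Y. Jiao, N. Li, C. Cai and G. Li. Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927, 2025.
- L. Liu, Y. Ren, Z. Lin and Z. Zhao. Pseudo numerical methods for diffusion models on manifolds. *ICLR*, 2022. arXiv:2202.09778.
- P. Liu, Z. Liu and Y. Gu. Operator splitting based diffusion samplers and improved convergence analysis. arXiv:2601.17375, 2026.
- C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li and J. Zhu. DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps. *NeurIPS*, 2022a. arXiv:2206.00927.
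- C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li and J. Zhu. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022b.
- J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.
- S. Wizadwongsa and S. Suwajanakorn. Accelerating guided diffusion sampling with splitting numerical methods. *ICLR*, 2023. arXiv:2301.11558.
- Q. Zhang and Y. Chen. Fast sampling of diffusion models with exponential integrator. *ICLR*, 2023. arXiv:2204.13902.

## A Appendix

### A.1 Related Work

The samplers and the theorem are due to Liu et al. (2022), and we know of no other proof for these samplers. The variables $y$ and $\rho$ and the predicted clean image come from Song et al. (2021). Zhang & Chen (2023) connect these variables with exponential integrators. Wizadwongsa & Suwajanakorn (2023) write PLMS in them, and observe empirically that its weights still work when the increments of $\rho$ are unequal. Chen et al. (2023) read the two-step rule as a finite-difference correction of the Euler step.

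The closest proofs concern other samplers. Lu et al. (2022a; 2022b) apply variation of constants, pass to the log signal-to-noise ratio, expand the integrand at the start of the step, and compare exponential coefficients for each solver. P. Liu et al. (2026) compare a one-step splitting sampler with midpoint quadrature, which is the argument nearest to ours in spirit. They use separate lemmas for the integral formula, the error decomposition, the quadrature error, the stage error, the local error and stability. Here identity (6) and Properties 3.1 and 3.2 do all of that work, and they cover multi-step rules as well. Jiao et al. (2025) prove lower bounds on the order of DDIMs and of a second-order solver, in the same spirit as Section 4.

The general principles we use are classical. These are the order conditions (4) and the accumulation of one-step errors (Hairer et al., 1993), and the gain of one order from symmetry (Hairer et al., 2006). Our contribution is to apply the symmetry to $p$, so that every transfer in both samplers is handled by (6).

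### A.2 Order Analysis by Symmetry

By (A1), $\rho'$ and $g'$ are bounded. Hence $\rho$ and $g$ change by $O(h)$ between any two times used in a step. Also $h\le T-\tau$, so $h=O(1)$.

**Proof of Property 3.1.** By (5) and (A1), for $|u|\le h/2$,

$$p'(m+u)=\rho'(m+u)\big(g(m+u)-g(m)\big)=\rho'(m)g'(m)\,u+O(h^2).$$

This is $O(h)$, which gives the first claim. For the second, integrate from $u=-\delta/2$ to $u=\delta/2$. The linear term is odd and contributes zero. ∎

**Proof of Property 3.2.** We show by induction on $j$ that

$$y^j=y(s_j)+O(E_n+h^2),\qquad\text{and hence, by (A2),}\qquad e_j=g(s_j)+O(E_n+h^2). \tag{8}$$

For a grid value, and in particular for $j=1$, this follows from the definition of $E_n$. For a stage, the induction hypothesis gives $e_{j-1}-g(m)=O(E_n+h)$. Then (6) and Property 3.1 give

$$\|y^j-y(s_j)\|\le E_n+O(h)\,O(E_n+h)+O(h^2)=O(E_n+h^2).$$

There are at most four indices, so the constants are uniform and (8) holds.

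By (8) and (A1),

$$e_j=g(m)+\big(c_j-\tfrac12\big)\delta\,g'(m)+O(E_n+h^2).$$

Multiply by $b_j$, sum over $j$, and use (4). ∎

**Proof of Property 3.3.** Take $e=\bar e$ and $s=t+\delta$ in (6). Properties 3.1 and 3.2 give a constant $C$ such that

$$\|y_{n+1}-y(t_{n+1})\|\le E_n+Ch\,(E_n+h^2). \tag{9}$$

With $E_n=0$, this is the local bound.

The right side of (9) is at least $E_n$, so it also bounds $E_{n+1}$. Therefore

$$E_{n+1}+h^2\le(1+Ch)(E_n+h^2).$$

Starting from $E_0=0$, we get $E_N\le(1+Ch)^Nh^2\le \exp\big(C(T-\tau)\big)\,h^2$, which is the global bound. ∎

For DDIMs, $\bar e=\epsilon_\theta(x_n,t)=g(m)+O(E_n+h)$. The last proof, with $h$ in place of $h^2$, then gives local error $O(h^2)$ and global error $O(h)$.

### A.3 Local Lipschitz Condition

Suppose that (A2) holds only on the balls $\|x-x(t)\|\le r$, for some $r>0$. At each time $t$, compose $\epsilon_\theta(\cdot,t)$ with the nearest-point projection onto that ball. The projection is 1-Lipschitz, so the modified network satisfies (A2), with the same $x(t)$ and $g$.

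By (8) and the bound on $E_N$, the modified sampler evaluates the network only within $O(h^2)$ of the solution. For small $h$ the projection therefore never acts, and the modified and original samplers coincide. The same holds for a single step from exact values. Thus Property 3.3 holds for all sufficiently small $h$.

### A.4 Error of the Toy Example

Here $\rho(t)=\sqrt t$ and $g(t)=t$. Since $e_j=s_j$, condition (4) gives $\bar e=m=g(m)$ exactly. By (6), the step with midpoint $m$ adds to the signed error the amount

$$p(m+\tfrac h2)-p(m-\tfrac h2)=\int_0^{h/2}u\,\big(\rho'(m+u)-\rho'(m-u)\big)\,du.$$

Since $\rho''\le-\frac14$ on $(0,1]$, this amount is at most $-\int_0^{h/2}\frac{u^2}{2}\,du=-\frac{h^3}{48}$. So for $\tau>0$ the local order is exactly three. Summing over the $(1-\tau)/h$ steps gives the first bound in (7).

If $\tau=0$, all the amounts are still negative, and the last one equals

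$$\int_0^h\frac{s-h/2}{2\sqrt s}\,ds=-\frac{h^{3/2}}{6}.$$

This gives the second bound in (7). ∎
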